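# Two Basis Functions Suffice: A Short Proof of the Approximation Theorem for R-adaptive DeepONet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chen and Deng showed that an R-adaptive DeepONet reaches accuracy $\epsilon$ with $n\simeq\epsilon^{-2/3}$ trunk basis functions for two model problems with discontinuous solutions. We give a shorter proof, based on an explicit coordinate map that holds the jumps at fixed computational positions. For the linear advection equation, all networks are given in closed form and $n=2$ suffices for every $\epsilon$, which is optimal. For the inviscid Burgers' equation, linear interpolation in the shock position gives $n\lesssim\epsilon^{-1/2}$, and Chebyshev interpolation gives $n\lesssim\log(1/\epsilon)$. Bijectivity of the coordinate map is proved rather than assumed.

**Key words.** operator learning, DeepONet, R-adaptive method, registration, conservation laws

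## 1. Introduction

Solutions of hyperbolic conservation laws often contain jumps whose positions depend on the data [1]. Such solutions are hard to approximate from a fixed linear space. This affects DeepONet [5], whose outputs lie in the span of its trunk functions and therefore obey a spectral lower bound [3].

Several architectures avoid this restriction. Shift-DeepONet translates and rescales the argument of each trunk function, and Lanthaler, Molinaro, Hadorn and Mishra [4] proved that it needs only a bounded number of basis functions for the two problems studied here. Rim and Welper [6] represent entropy solutions by compositions of low rank maps. Cut-DeepONet [2] predicts the jump positions with a separate network.

Zhu, Chen and Deng [11] use two ordinary DeepONets. One produces a bijection of the spatial interval, and the other produces the solution in the new coordinate. The results of [4] do not apply directly, because a shift does not map the interval onto itself. The main approximation result of [11] is the rate $n^{-3/2}$ for linear advection and for Burgers' equation (Theorems 4.7 and 4.9; we refer to the arXiv version throughout).

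The advection proof in [11] smooths the solution, equidistributes it, and interpolates both factors on a uniform mesh. It then estimates the errors of the transformed solution and of the inverse map in the cells containing kinks, invokes universal approximation, and bounds the error of the composition. The Burgers case is left to an analogous argument.

We use instead a coordinate map that is affine in the position of the jumps and sends fixed points to them. For advection, only two transformed solutions then occur, so nothing needs to be interpolated. The proof consists of one identity and one count of sensor values. For Burgers' equation, the transformed solution is smooth in the shock position, and the textbook bound for linear interpolation applies. Neither proof uses equidistribution, an error estimate for inverse maps, or a universal approximation theorem for operators.

Aligning jumps is an established idea in model reduction. The closest precedent is Taddei [8, Appendix B.2], who freezes a single moving step by adding a multiple of a tent function to the identity. Up to scaling, this is our map (3.1) with $r=\pi$. Sarna, Giesselmann and Benner [7] study more general monotone feature matching. Interpolation in the parameter after alignment is due to Welper [10], who also notes its exponential convergence in the analytic case. Recovering the shift from sensors and describing the Burgers profile by characteristics follow [4]. Our contribution is to turn these ideas into a short proof for the architecture of [11], including jumps that cross the periodic boundary, and to determine the optimal $n$ for advection.

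Section 2 fixes the setting, and Section 3 introduces the coordinate map. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendices A and B.

## 2. Operator Learning and R-adaptive DeepONet

### 2.1. Problem setting

Let $I=[-\pi,\pi]$, and write $\|\cdot\|$ for the norm of $L^2(I)$. Initial data and solutions are $2\pi$-periodic. In both problems the input is a random translate $\bar u_\zeta=\bar u_0(\cdot-\zeta)$, with $\zeta$ uniform on $[0,2\pi]$. The operator $\mathcal G$ maps $\bar u_\zeta$ to the solution at time $T$. Constants implied by $\lesssim$ and $\simeq$ depend only on the problem.

A *network* is a finite composition of affine maps and the componentwise ReLU $\sigma(t)=\max\{t,0\}$. Networks are closed under composition, linear combination, absolute value, minimum and maximum. Every continuous piecewise linear function on a compact interval is a network. Below, "piecewise linear" always includes continuity.

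### 2.2. A brief introduction to R-adaptive DeepONet

A DeepONet with $n$ basis functions is a map
$$
\bar u\mapsto\sum_{k=1}^n\beta_k(z)\,\tau_k(\xi),\qquad \xi\in I.
$$
Here $z$ is the vector of values of $\bar u$ at finitely many fixed sensors, and the branch functions $\beta_k$ and trunk functions $\tau_k$ are networks. Remark 4.4 covers the other encoding allowed in [11], namely $z=\zeta$. One can always increase $n$ by appending zero terms.

An *R-adaptive system of size $n$* is a pair $\{\mathcal T,\tilde{\mathcal G}\}$ of such DeepONets for which $\mathcal T(\bar u_\zeta)$ is a bijection of $I$ for every $\zeta$. Its prediction and its error are
$$
\mathcal N(\bar u)=\tilde{\mathcal G}(\bar u)\circ\big(\mathcal T(\bar u)\big)^{-1},
\qquad
\mathcal E=\Big(\mathbb E\,\|\mathcal G(\bar u_\zeta)-\mathcal N(\bar u_\zeta)\|^2\Big)^{1/2}.
$$

## 3. The Coordinate Map

For $0<r\le\pi$ and $|c|<r$, define
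$$
X_c(\xi)=\xi+c\,\phi(\xi),\qquad \phi(\xi)=\min\Big\{1,\frac{\pi-|\xi|}{r}\Big\}. \tag{3.1}
$$
This map fixes $\pm\pi$ and is piecewise linear, with slopes among $1$ and $1\pm c/r$. Therefore:

* $X_c$ is an increasing bijection of $I$, with slopes in $(0,2)$;
* $X_c(\xi)=\xi+c$ for $|\xi|\le\pi-r$.

If $\hat c=\hat c(z)$ is a network with $|\hat c|<r$ on all inputs $\bar u_\zeta$, then $\bar u\mapsto X_{\hat c}$ is an admissible coordinate DeepONet. It has branch net $(1,\hat c)$ and trunk net $(\xi,\phi)$. We take $r=\pi/2$ for advection and $r=\pi$ for Burgers' equation.

## 4. Theoretical Analysis

### 4.1. Linear advection equation

Consider $\partial_tu+a\,\partial_xu=0$ with the box wave $\bar u_0=\chi$, where $\chi=\mathbf 1_{[-\pi/2,\pi/2]}$ is extended periodically. The solution operator is $\mathcal G_{\rm adv}(\bar u)=\bar u(\cdot-aT)$.

**Theorem 4.1.** *For every $\epsilon>0$ there is an R-adaptive system of size $n=2$ such that*
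$$
\|\mathcal G_{\rm adv}(\bar u_\zeta)-\mathcal N(\bar u_\zeta)\|\le\epsilon\qquad\text{for every }\zeta.
$$

The proof is in Appendix A. On $I$, the solution is a translated box or one minus a translated box. One sensor decides which, and the coordinate map performs the translation.

### 4.2. Inviscid Burgers' equation

Consider $\partial_tu+\partial_x(u^2/2)=0$ with $\bar u_0(x)=-\sin x$. Let $\mathcal G_{\rm Burg}$ map the initial datum to the entropy solution at time $T$.

**Theorem 4.2.** *Let $T>1$. For every $n\ge2$ there is an R-adaptive system of size $n$ for $\mathcal G_{\rm Burg}$, with two sensors and error $\mathcal E\lesssim n^{-2}$.*

The proof is in Appendix B. The two theorems contain the result of Zhu, Chen and Deng.

**Corollary 4.3** ([11, Theorems 4.7 and 4.9]). *For $\mathcal G_{\rm adv}$, and for $\mathcal G_{\rm Burg}$ with $T>\pi$, every accuracy $\mathcal E\le\epsilon$ is attained by an R-adaptive system, with size $n\simeq\epsilon^{-2/3}$ as $\epsilon\to0$.*

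*Proof.* For $\epsilon\le1$, the theorems give sizes $2$ and $O(\epsilon^{-1/2})$. Append zero terms to reach $n\simeq\epsilon^{-2/3}$. ∎

### 4.3. Further remarks

The following remarks use the notation of the appendices. The proofs there do not depend on them.

**Remark 4.4** (encoding by the parameter). Corollary 4.3 also holds, with the same improved sizes, if the branch nets receive $\zeta$ itself.

In Appendix A, each sensor value $z_j$ is a step function of $\zeta$. Replace these by piecewise linear functions with values in $[0,1]$, changing them only on a set of total length $\delta$. We still have $|\hat c|<\pi/2$, and the prediction stays in $[0,1]$. Hence $\mathcal E^2\le3h+\delta$.

In Step 3 of Appendix B, take for $\hat c_m$ any piecewise linear functions of $\zeta$ with values in $(-\pi,\pi)$ that converge to $c$ almost everywhere.

**Remark 4.5** (two is optimal). Suppose $n=1$, so that $\mathcal T(\bar u)=\beta(z)\tau$. Surjectivity onto $I$ forces $|\beta(z)|\max_I|\tau|=\pi$. Thus at most two coordinate maps occur, and all predictions lie in a fixed space of dimension at most two.

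For predictions in such a space, $\mathcal E^2$ is at least the trace of the covariance operator $\mathbb E[u\otimes u]$ of the exact outputs minus its two largest eigenvalues [3, Theorem 3.4]. For advection, the eigenvalues are $\frac1{2\pi}\big|\int_I\chi e^{-ikx}dx\big|^2$, $k\in\mathbb Z$. Their sum is $\pi$, and the two largest are $\pi/2$ and $2/\pi$. So $\mathcal E^2\ge\pi/2-2/\pi>0.9$.

**Remark 4.6** (exponential convergence). Theorem 4.2 holds with $\mathcal E\lesssim\rho^{-n}$ for some $\rho=\rho(T)>1$. We use the following fact [9, Theorem 8.2]. If $f$ is holomorphic with $|f|\le B$ inside the Bernstein ellipse of parameter $\rho$ around an interval, then its interpolant in $n$ Chebyshev points has uniform error at most $4B\rho^{1-n}/(\rho-1)$ on that interval.

By Step 1 of Appendix B, $U|_{(0,2\pi)}$ has a bounded holomorphic extension to a complex neighbourhood of $[0,2\pi]$. Since $|\xi|/\pi\le1$, the functions $c\mapsto g_c(\xi)$ in (B.1) are holomorphic and uniformly bounded in one such ellipse around $I$, independent of $\xi$.

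In Step 2, use Chebyshev nodes $c_k$ and their Lagrange polynomials. With $n$ fixed, replace these polynomials uniformly, and the functions $g_{c_k}$ in $L^2$, by piecewise linear functions so close that the added error is at most $\rho^{-n}$. This gives (B.2) with right-hand side $O(\rho^{-n})$. Step 3 then applies with tolerance $\rho^{-n}$ in place of $h^2$.

## 5. Conclusion and Discussion

The approximation theorem for R-adaptive DeepONet follows from a coordinate map with two basis functions. The exponent $3/2$ in [11] arises from kinks lying inside the cells of a uniform mesh. It is not a limitation of the architecture.

As in [11], our statements assert existence and count only the basis functions. The hidden layers grow as $\epsilon\to0$, and so does the number of sensors for advection. Our coordinate maps are not the equidistributing maps used to generate training data in [11], and the theorem does not require them to be. We make no claim about training, or about the separate comparison of reconstruction bounds in [11, Section 4.1].

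## Appendix A. Proof of Theorem 4.1

**Step 1: The form of the solution.** The function $u=\bar u_\zeta(\cdot-aT)$ takes the values $0$ and $1$ alternately on intervals of length $\pi$. Let $c\in[-\pi/2,\pi/2]$ be the midpoint of the interval containing $0$, and let $s=u(0)$. Then
$$
u=(1-s)+(2s-1)\,\chi(\cdot-c)\qquad\text{a.e. on }I. \tag{A.1}
$$

**Step 2: The branch nets.** Let $m\ge2$ and $h=\pi/m$. Sensors at the points $jh-aT$, $0\le j<m$, return $z_j=u(jh)$. In particular $z_0=s$. Define the networks
$$
N=\sum_{j=1}^{m-1}|z_j-z_0|,\qquad \hat c=\frac\pi2-\Big(N+\frac12\Big)h.
$$
Since $0\le N\le m-1$, we have $|\hat c|<\pi/2$. The first $m-N$ sensor values equal $s$ and the others do not. Hence the jump at $c+\pi/2$ lies in $[(m-N-1)h,(m-N)h]$. The midpoint of this interval is $\hat c+\pi/2$, so $|\hat c-c|\le h/2$.

**Step 3: The system and its error.** Take $r=\pi/2$ in (3.1), and let $V(\xi)=\min\{1,\sigma(\pi/2-|\xi|)/h\}$. Set
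$$
\mathcal T(\bar u_\zeta)=X_{\hat c},\qquad
\tilde{\mathcal G}(\bar u_\zeta)=(1-z_0)\cdot1+(2z_0-1)\cdot V.
$$
This is an R-adaptive system of size two. The bijection $X_{\hat c}$ translates $[-\pi/2,\pi/2]$ by $\hat c$, and $V$ vanishes outside that interval. Thus $V\circ X_{\hat c}^{-1}=V(\cdot-\hat c)$ on $I$. By (A.1) and $|2s-1|=1$,
$$
\|u-\mathcal N(\bar u_\zeta)\|^2=\|\chi(\cdot-c)-V(\cdot-\hat c)\|^2\le3h.
$$
Indeed, both functions on the right take values in $[0,1]$, and they agree almost everywhere on $I$ outside the set $\{\pi/2-h\le|x-\hat c|\le\pi/2+h/2\}$, which has length $3h$. Choose $m\ge3\pi/\epsilon^2$. ∎

## Appendix B. Proof of Theorem 4.2

By translation invariance, $\mathcal G_{\rm Burg}(\bar u_\zeta)=U(\cdot-\zeta)$, where $U=\mathcal G_{\rm Burg}(\bar u_0)$.

**Step 1: $U|_{(0,2\pi)}$ extends analytically to $[0,2\pi]$.** This is the classical method of characteristics. In the variable $y=x-\pi$ the initial datum is $\sin y$, and the characteristic from $s$ is at $F_t(s)=s+t\sin s$ at time $t$.

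For $0\le t\le1$, put $s_t=\pi$. Then $F_t'>0$ on $(-s_t,s_t)$.

For $t>1$, the odd function $F_t$ is strictly concave on $[0,\pi]$, with $F_t(0)=0$, $F_t(\pi)=\pi$ and $F_t'(\pi)<0$. Hence there is exactly one $s_t\in(0,\pi)$ with $F_t(s_t)=\pi$. By Rolle's theorem, $F_t'$ vanishes in $(s_t,\pi)$. Since $F_t'$ is even and strictly decreasing on $[0,\pi]$, it is positive on the closed interval $[-s_t,s_t]$.

In both cases $F_t$ maps $[-s_t,s_t]$ bijectively onto $I$. Using this branch of the inverse, set
$$
u(\pi+y,t)=\sin F_t^{-1}(y),\qquad |y|<\pi.
$$
This is a classical solution in the strip, with the required initial values. At $x\in2\pi\mathbb Z$, its periodic extension has left limit $u_-=\sin s_t\ge0$ and right limit $u_+=-u_-$. The stationary jump thus satisfies the Rankine–Hugoniot condition $u_-+u_+=0$ and the entropy condition $u_-\ge u_+$. Hence $u$ is the unique entropy solution [1].

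Since $F_T'>0$ on $[-s_T,s_T]$, the inverse function theorem gives the claim. In particular, $M=\sup_{(0,2\pi)}|U''|$ is finite.

**Step 2: Interpolation in the shock position.** Take $r=\pi$ in (3.1), so that $X_c(\xi)=\xi+c-c|\xi|/\pi$. For $|c|<\pi$, the transformed solution is
$$
g_c(\xi):=U\big(X_c(\xi)-c\big)=U\big(\xi-c|\xi|/\pi\big). \tag{B.1}
$$
Fix $\xi\in I\setminus\{0\}$. As $c$ varies, the last argument stays strictly between $0$ and $2\xi$, so it never meets a shock. Therefore $c\mapsto g_c(\xi)$ extends to a $C^2$ function on $I$, with second derivative bounded by $M$.

Let $c_1,\dots,c_n$ be the uniform grid on $I$ with spacing $h=2\pi/(n-1)$, and let $\ell_1,\dots,\ell_n$ be its hat functions. The standard bound for linear interpolation gives
$$
\Big|g_c(\xi)-\sum_k\ell_k(c)\,g_{c_k}(\xi)\Big|\le \frac{Mh^2}{8}.
$$
Choose piecewise linear $\tau_k$ with $\|\tau_k-g_{c_k}\|\le h^2$, and put $v_c=\sum_k\ell_k(c)\tau_k$. The $\ell_k$ are nonnegative and sum to one, so $\|g_c-v_c\|\le(M+1)h^2$. Substituting $x=X_c(\xi)$ and using $X_c'<2$, we obtain
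$$
\|U(\cdot-c)-v_c\circ X_c^{-1}\|\le\sqrt2\,(M+1)h^2\qquad\text{for all }|c|<\pi. \tag{B.2}
$$

**Step 3: The system and its error.** For $\zeta\ne\pi$, let $c\in(-\pi,\pi)$ be congruent to $\zeta$ modulo $2\pi$. Sensors at $0$ and $-\pi/2$ return $z_1=\sin\zeta$ and $z_2=\cos\zeta$. Choose piecewise linear functions $A_m:[-1,1]\to[0,\pi)$ converging uniformly to $\arccos$, and define the networks
$$
\hat c_m=\max\big\{-A_m(z_2),\ \min\{A_m(z_2),\ mz_1\}\big\}.
$$
Then $|\hat c_m|<\pi$ for every $\zeta$. For $\zeta\neq\pi$, we have $\hat c_m\to\operatorname{sign}(z_1)\arccos z_2=c$ as $m\to\infty$.

Translation is continuous in $L^2$, so dominated convergence provides an $m$ for which $\hat c=\hat c_m$ satisfies
$$
\Big(\mathbb E\,\|U(\cdot-\zeta)-U(\cdot-\hat c)\|^2\Big)^{1/2}\le h^2.
$$
Set
$$
\mathcal T(\bar u_\zeta)=X_{\hat c},\qquad
\tilde{\mathcal G}(\bar u_\zeta)=\sum_{k=1}^n\ell_k(\hat c)\,\tau_k.
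$$
This is an R-adaptive system of size $n$. Applying (B.2) at $\hat c$ and the triangle inequality yields
$$
\mathcal E\le\big(1+\sqrt2\,(M+1)\big)h^2\lesssim n^{-2}.\qquad∎
$$
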